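\documentclass[11pt]{article}
\usepackage[tbtags]{amsmath}
\usepackage{amssymb,amsthm,cite}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{mypro}{Proposition}[section]
\newtheorem{mythm}{Theorem}[section]
\newtheorem{mylem}{Lemma}[section]
\newtheorem{Remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}

\title{\bf The Critical Horizon of the Stochastic Maximum Principle for Extended Noisy Memory with Exponentially Integrable Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad
This paper determines how far the maximum principle of Li and Shi for systems with extended mixed delays extends to unbounded random kernels. The control domain is convex, the coefficients have bounded continuous derivatives, and the diffusion coefficient is $L$-Lipschitz in the noisy memory of the state. The kernels are dominated by a random variable $K$ with $\E e^{cK}<\infty$. We prove that the maximum principle holds for all such problems on $[0,T]$ if and only if $LT\le c\log 4$. Beyond this horizon, we construct a scalar problem whose unique optimal control violates the maximum condition, although the adjoint equation has a unique solution. The adjoint equation is a backward stochastic Volterra integral equation with Malliavin derivatives, whose solvability Li and Shi left open. We show that it has a unique square-integrable adapted M-solution if $LT<c$, and may have none if $LT>c$. In particular, it is uniquely solvable on every horizon when the kernels are bounded.

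\section{Introduction}

The stochastic maximum principle describes an optimal control through a backward equation dual to the linearized system; see Peng \cite{Peng90}. Memory in the system changes the type of this equation. For point delays, Chen and Wu \cite{CW10} used anticipated \emph{backward stochastic differential equations} (BSDEs, in short). For point and distributed delays, Meng et al. \cite{MSWZ25} used \emph{backward stochastic Volterra integral equations} (BSVIEs, in short), with the adapted M-solutions of Yong \cite{Yong08}.

Dahl et al. \cite{DMOR16} introduced \emph{noisy memory}, an It\^o integral of the past state, and found that Malliavin derivatives then enter the adjoint equation. Li and Shi \cite{LS26} weighted this integral by a random kernel and allowed the same kind of memory in the control. Their adjoint equation is a BSVIE with Malliavin derivatives of both unknowns. They assume that it has a unique adapted M-solution and leave the proof open \cite[Remark 4.1 and Section 7]{LS26}. It is also unclear how large the kernels may be. Their hypothesis (H3.1) asks only for $\sup_t\E\sup_s|\psi_1(t,s)|<\infty$, whereas their estimates use a deterministic bound.

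Unbounded coefficients have mainly been studied for equations without memory. Yong \cite{Yong06} and Gashi and Li \cite{GL19} solved linear BSDEs under conditions of Novikov and Kazamaki type, by estimating exponential processes. Zhang et al. \cite{ZLHF26} worked in weighted spaces. Delbaen and Tang \cite{DT10} and Jackson \cite{Jackson22} treated coefficients of bounded mean oscillation, and \cite{Jackson22} contains a linear system with no bounded solution. Kalinin \cite{Kalinin26} solved forward Volterra equations whose random coefficients are controlled by deterministic kernels. To our knowledge, no sharp condition on a random memory kernel was known.

Let $W$ be a one-dimensional Brownian motion with augmented filtration $\{\F_t\}$. Let $\delta>0$, and let $U\subset\R^m$ be nonempty and convex. For a state $x(\cdot)$ in $\R^n$ and a control $u(\cdot)$, the extended mixed delays are
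\begin{align*}
\M x(t)&=(x,y,z,\kappa)(t):=\Big(x(t),\,x(t-\delta),\,\int_0^t\phi_1(t,s)x(s)ds,\,\int_0^t\psi_1(t,s)x(s)dW(s)\Big),\\
\N u(t)&=(u,\mu,\nu,\lambda)(t):=\Big(u(t),\,u(t-\delta),\,\int_0^t\phi_2(t,s)u(s)ds,\,\int_0^t\psi_2(t,s)u(s)dW(s)\Big).
\end{align*}
The system of \cite{LS26} is
\begin{equation}\label{state}
\left\{\begin{aligned}
dx(t)&=b\big(t,\M x(t),\N u(t)\big)dt+\sigma\big(t,\M x(t),\N u(t)\big)dW(t),\quad t\in[0,T],\\
x(t)&=\xi(t),\quad u(t)=\varsigma(t),\quad t\in[-\delta,0],
\end{aligned}\right.
\end{equation}
with the functional
\begin{equation}\label{cost}
J(u(\cdot))=\E\Big[\int_0^Tl\big(t,\M x(t),\N u(t)\big)dt+h\big(\M x(T)\big)\Big].
\end{equation}
The set $\mathcal U_{ad}$ consists of the $U$-valued, square-integrable, progressively measurable controls for which both terms in \eqref{cost} are absolutely integrable. The last requirement is automatic if $l$ and $h$ are bounded.

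\medskip
\textbf{Problem (P)}: Maximize $J$ over $\mathcal U_{ad}$.
\medskip

Suppose that the coefficients have bounded continuous derivatives, that $|\sigma_\kappa|\le L$, and that the kernels are dominated by $K$ with $\E e^{cK}<\infty$. The contributions of this paper are the following.

(1) The critical horizon of the maximum principle is $(c/L)\log4$. The maximum condition always holds on the last $(c/L)\log4$ units of time (Theorem \ref{SMP}). It can fail throughout $[0,T']$ for any $0<T'<T-(c/L)\log4$ (Theorem \ref{failSMP}). The counterexample satisfies (H3.1) of \cite{LS26} as printed, so that hypothesis must be strengthened.

(2) The solvability question of \cite{LS26} is answered, and the two steps leading to the maximum principle have critical horizons of their own:
\begin{center}
\begin{tabular}{lll}
\hline
Assertion & holds if & can fail if\\
\hline
Mean-square expansion of the state & $LT/c<\log4-1$ & $LT/c>\log4-1$\\
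Unique square-integrable M-solution & $LT/c<1$ & $LT/c>1$\\
Maximum principle on $[0,T]$ & $LT/c\le\log4$ & $LT/c>\log4$\\
\hline
\end{tabular}
\end{center}
The first two thresholds are found for every integrability exponent in $(1,\infty)$ (Theorems \ref{expansion}, \ref{solvable} and \ref{failother}). Our adjoint equation is that of \cite{LS26} when $\phi_1$ is deterministic. For random $\phi_1$, one of its terms has to be corrected (Remark \ref{randomphi}).

(3) All these constants come from one function $\Gamma$, which measures the time the linearized system needs to lose a given amount of integrability. Our estimates produce the lower Riemann sums of $\Gamma'$, and our examples produce its upper Riemann sums.

Several ideas are borrowed. An estimate whose exponent deteriorates with time is in the spirit of Bahouri and Chemin \cite{BC94}. Solving a backward equation by duality follows the transposition method of L\"u and Zhang \cite{LZ13}. The rotation in Section 5 is the mechanism of \'Emery's example, which Jackson combined with a random choice of scale and an aligned terminal value \cite[Examples 2.1 and 2.2]{Jackson22}. To reach the constant $\log 4$, we let the kernel grow in stages along a rare event before the rotation starts.

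Section 2 collects the assumptions and tools. Section 3 estimates the variational equation, and Section 4 treats the adjoint equation and the maximum principle. Section 5 constructs the extremal kernels, which Section 6 applies to prove sharpness. Section 7 concludes.

Matrices carry the operator norm, $^\top$ denotes transposition and $\I$ an indicator. The conjugate exponent of $a>1$ is $a'$. The constant $C$ may change from line to line.

\section{Problem statement and preliminaries}

For $a\ge1$, let $\|\cdot\|_a$ be the norm of $L^a(\Omega)$. We write $S^a$ for the continuous adapted processes, and $M^a$ for the progressively measurable processes, with finite norms
\[
\|x\|_{S^a}:=\big\|\sup\nolimits_t|x(t)|\big\|_a,\qquad \|f\|_{M^a}:=\Big\|\Big(\int|f(t)|^2dt\Big)^{1/2}\Big\|_a,
\]
taken over the time interval under consideration. Fix $L,c>0$. The following assumptions are in force in Sections 2--4.

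(\textbf{H2.1}) $b,\sigma,l$ are progressively measurable and $h$ is $\F_T$-measurable. They are continuously differentiable in $X=(x,y,z,\kappa)\in\R^{4n}$ and $V=(u,\mu,\nu,\lambda)\in\R^{4m}$. Their derivatives and their values at the origin are bounded by a constant $C_0$, and $|\sigma_\kappa|\le L$. The initial paths are deterministic, with $\xi$ continuous and $\varsigma$ square integrable.

(\textbf{H2.2}) The kernels $\phi_1,\psi_1,\phi_2,\psi_2$ vanish for $s>t$. They are measurable for the product of the Borel $\sigma$-field in $t$ and the progressive $\sigma$-field in $(s,\omega)$. Their norms are bounded by an $\F_T$-measurable random variable $K$ with $\E e^{cK}<\infty$.

Define
\begin{equation}\label{Gamma}
\Gamma(r):=\begin{cases}-2r-2\log(1-r),&0\le r\le\frac12,\\ 2r-2+\log4,&r\ge\frac12,\end{cases}
\qquad\text{so that}\quad
\Gamma'(r)=\begin{cases}\frac{2r}{1-r},&0\le r\le\frac12,\\ 2,&r\ge\frac12.\end{cases}
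\end{equation}
The three constants of Section 1 are $\Gamma(\frac12)$, $\Gamma(1)-\Gamma(\frac12)$ and $\Gamma(1)$.

We use the B-D-G inequality for Hilbert space valued It\^o integrals, together with the following known facts.

\begin{mypro}\label{tools}
(i) (Martingale representation) Let $1<a<\infty$, and let $F\in L^a$ be $\F_T$-measurable with values in a separable Hilbert space. There is a unique $\nabla F\in M^a$ with $F=\E F+\int_0^T\nabla_tF\,dW(t)$. It satisfies $\|\nabla F\|_{M^a}\le C\|F\|_a$ and
\begin{equation}\label{duality}
\E\Big\langle F,\int_0^Tg(t)dW(t)\Big\rangle=\E\int_0^T\langle\nabla_tF,g(t)\rangle dt,\qquad g\in M^{a'}.
\end{equation}
Moreover, $M^a$ is the dual of $M^{a'}$.

(ii) (see \cite{Zakai67}) For $a\ge2$ and $\R^n$-valued progressively measurable $g$,
\[
\Big\|\int_0^tg(s)dW(s)\Big\|_a^2\le(a-1)\int_0^t\|g(s)\|_a^2ds.
\]

(iii) (Lenglart's inequality, see \cite[Proposition IV.4.7]{RY99}) Let $P\ge0$ and $A$ be continuous adapted processes starting from zero, with $A$ increasing. If $\E P(\varrho)\le\E A(\varrho)$ for all stopping times $\varrho\le T$, then $\E\sup_{t\le T}P(t)^\alpha\le\frac{2-\alpha}{1-\alpha}\E A(T)^\alpha$ for $0<\alpha<1$.
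\end{mypro}

By the generalized Clark--Ocone formula, $\nabla_tF$ is the quantity $\E^{\F_t}[D_tF]$ of \cite{DMOR16,LS26}. We always take progressively measurable versions of the noisy memories; see \cite[Proposition 2.9]{Kalinin26}.

\begin{mylem}\label{memory}
Let $1\le a<a_1<\infty$, and let $x$ and $v$ vanish on $[-\delta,0]$. Then
\[
\|\M x\|_{M^a}+\|\M x(T)\|_a\le C\|x\|_{S^{a_1}}.
\]
If $v$ is bounded and progressively measurable, then $\N v\in M^a$.
\end{mylem}
\begin{proof}
As an element of $L^2(0,T;\R^n)$, $\kappa(\cdot)$ is the It\^o integral of $s\mapsto\psi_1(\cdot,s)x(s)$. Hence the B-D-G inequality bounds the left side by $C\|(1+K)\sup_t|x(t)|\|_a$. Since $K$ has all moments, H\"older's inequality gives the estimate. The same argument applies to $\N v$.
\end{proof}

Let $\M^k$ be the operator $\M$ with the truncated kernels $\phi_1\I_{\{|\phi_1|\le k\}}$ and $\psi_1\I_{\{|\psi_1|\le k\}}$.

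\begin{mypro}\label{wellposed}
Let $\tilde b(t,X)$ and $\tilde\sigma(t,X)$ be progressively measurable and uniformly Lipschitz in $X$, with $\tilde b(\cdot,0),\tilde\sigma(\cdot,0)\in L^2(0,T)$ a.s. Then
\[
dx=\tilde b(t,\M x)dt+\tilde\sigma(t,\M x)dW,\qquad x=\xi\ \text{ on }[-\delta,0],
\]
has a continuous adapted solution, and uniqueness holds up to any stopping time. On $\{K\le k\}$, it coincides with the solution $x^k$ obtained by replacing $\M$ with $\M^k$.
\end{mypro}
\begin{proof}
If $x$ vanishes on $[-\delta,0]$ and $\varrho$ is a stopping time, It\^o's isometry gives
\[
\E\big[\I_{\{t\le\varrho\}}|\M^kx(t)|^2\big]\le C_k\E\sup\nolimits_{s\le t\wedge\varrho}|x(s)|^2.
\]
After stopping, Picard's iteration and Gronwall's inequality therefore give the existence of $x^k$ and its uniqueness up to any stopping time.

Let $\varrho_k$ be the first zero of the continuous martingale $\PP(K\le k|\F_s)$, with $\inf\emptyset=\infty$. These times increase with $k$. A nonnegative martingale is absorbed at zero, so $\varrho_k=\infty$ a.s. on $\{K\le k\}$. The event $\{|\psi_1(t,s)|>k\}$ belongs to $\F_s$ and is disjoint from $\{K\le k\}$, so $\varrho_k\le s$ a.s. on it. The same holds for $\phi_1$. Thus $\M x(t)=\M^kx(t)$ a.s. on $\{t\le\varrho_k\}$, and the two equations agree up to $\varrho_k$. Consequently the $x^k$ patch together to a solution, and every solution agrees with $x^k$ up to $\varrho_k$.
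\end{proof}

In particular, \eqref{state} has a unique solution for every square-integrable control and every $T$.

\section{Loss of integrability in the variational equation}

For $0\le t_1<t_2\le T$ and $\tau:=t_2-t_1$, consider
\begin{equation}\label{linear}
dx=(\mathbb A\M x+f)dt+(\mathbb C\M x+g)dW\ \text{ on }[t_1,t_2],\qquad x=0\ \text{ on }[-\delta,t_1].
\end{equation}
Here $\mathbb A=[\mathbb A_1\cdots\mathbb A_4]$ and $\mathbb C=[\mathbb C_1\cdots\mathbb C_4]$ are progressively measurable, with $|\mathbb A_i|,|\mathbb C_i|\le C_0$ and $|\mathbb C_4|\le L$. All constants below depend on $\mathbb A,\mathbb C$ only through these bounds.

\begin{mylem}\label{rate}
Let $1<a<\infty$ and $\varepsilon>0$. There is a constant $C$ such that, for all $k\ge1$, the solution $x^k$ of \eqref{linear} with $\M^k$ in place of $\M$ satisfies
\[
\|x^k\|_{S^a}\le C\exp\Big\{\Big(\frac{L\tau}{\Gamma'(1/a)}+\varepsilon\Big)k\Big\}\|(f,g)\|_{M^a}.
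\]
\end{mylem}
\begin{proof}
We only use that the kernels are bounded by $k$, so we may take $k$ large. First let $a\ge2$, so that $1/\Gamma'(1/a)=(a-1)/2$. Picard's iteration converges in $S^a$, hence $x^k\in S^a$. Put
\[
\gamma:=\Big(\frac{(a-1)L}2+\varepsilon\Big)k,\quad \vartheta:=\Big(\frac{a-1}{2\gamma}\Big)^{1/2},\quad e(t):=e^{\gamma(t-t_1)},\quad \Theta:=\sup_{t_1\le t\le t_2}\frac{\|x^k(t)\|_a}{e(t)}.
\]
If $\|\eta(s)\|_a\le e(s)$ for all $s$, then Minkowski's inequality and Proposition \ref{tools}(ii) give
\[
\Big\|\int_{t_1}^t\eta\,ds\Big\|_a\le\frac{e(t)}\gamma,\qquad\Big\|\int_{t_1}^t\eta\,dW\Big\|_a\le\vartheta e(t).
\]
So the four components of $\M^kx^k(t)$ have $L^a$ norms at most $\Theta e(t)$ times $1$, $1$, $k/\gamma$ and $k\vartheta$, respectively. Applying the same two bounds to \eqref{linear}, we obtain
\[
\Theta\le C\|(f,g)\|_{M^a}+\Big[Lk\vartheta^2+C_0\Big(\frac1\gamma+\vartheta\Big)\Big(2+\frac k\gamma\Big)+C_0\frac k\gamma\vartheta\Big]\Theta.
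\]
The first term in the bracket equals $(a-1)L/((a-1)L+2\varepsilon)<1$, and the others tend to zero as $k\to\infty$. Hence $\Theta\le C\|(f,g)\|_{M^a}$ for large $k$. By the B-D-G inequality, $\|x^k\|_{S^a}\le C(1+k)e^{\gamma\tau}\|(f,g)\|_{M^a}$. This proves the claim for $a\ge2$, since $\varepsilon$ is arbitrary.

Now let $1<a<2$, so that $\Gamma'(1/a)=\Gamma'(1/2)$. Apply the case $a=2$ to the data cut off at a stopping time $\varrho\in[t_1,t_2]$. This gives
\[
\E|x^k(\varrho)|^2\le Ce^{(L\tau+2\varepsilon)k}\,\E\int_{t_1}^\varrho(|f|^2+|g|^2)dt,
\]
and Proposition \ref{tools}(iii) with $\alpha=a/2$ finishes the proof.
\end{proof}

\begin{mythm}\label{loss}
Let \textbf{(H2.2)} hold, let $0<r<r'\le1$, and suppose that $L\tau/c<\Gamma(r')-\Gamma(r)$. Then the solution of \eqref{linear} satisfies
\[
\|x\|_{S^{1/r'}}+\|\M x\|_{M^{1/r'}}+\|\M x(t_2)\|_{1/r'}\le C\|(f,g)\|_{M^{1/r}}.
\]
\end{mythm}
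\begin{proof}
\emph{Step 1.} We first bound $\|x\|_{S^{1/r'}}$ under the stronger condition $L\tau/c<\Gamma'(r)(r'-r)$. We have $x=x^k$ on $\{k-1\le K\le k\}$. By H\"older's inequality and Lemma \ref{rate},
\begin{align*}
\|x\|_{S^{1/r'}}&\le\sum_{k\ge1}\PP(K\ge k-1)^{r'-r}\|x^k\|_{S^{1/r}}\\
&\le C\sum_{k\ge1}\exp\Big\{\Big(\frac{L\tau}{\Gamma'(r)}+\varepsilon-c(r'-r)\Big)k\Big\}\|(f,g)\|_{M^{1/r}}.
\end{align*}
The series converges for small $\varepsilon$.

\emph{Step 2.} In general, choose $r=r_0<\dots<r_I=r'$ such that $\sum_{j<I}\Gamma'(r_j)(r_{j+1}-r_j)>L\tau/c$. We can then find $t_1=s_0<\dots<s_I=t_2$ and $\tilde r_{j+1}\in(r_j,r_{j+1})$ with
\[
L(s_{j+1}-s_j)/c<\Gamma'(r_j)(\tilde r_{j+1}-r_j).
\]
Put $\tilde r_0:=r/2$ and $\bar x_j:=x(\cdot\wedge s_j)$. We claim that $\|\bar x_j\|_{S^{1/\tilde r_j}}\le C\|(f,g)\|_{M^{1/r}}$ for every $j$.

This is clear for $j=0$. Suppose that it holds for $j$. The process $x-\bar x_j$ solves \eqref{linear} on $[s_j,s_{j+1}]$, with zero past and with data $(f+\mathbb A\M\bar x_j,\,g+\mathbb C\M\bar x_j)$. Since $\tilde r_j<r_j$, Lemma \ref{memory} bounds these data in $M^{1/r_j}$. Step 1 then gives the claim for $j+1$. Finally $\tilde r_I<r'$, so the theorem follows from Lemma \ref{memory} on $[0,t_2]$.
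\end{proof}

Fix $u^*\in\mathcal U_{ad}$ with state $x^*$. We write $b_X(t)$, $b_V(t)$, $h_X$ and so on for the derivatives along this pair. Fix also $t_0\in[0,T)$, and let
\[
\theta:=L(T-t_0)/c.
\]
Let $v$ be bounded, progressively measurable and zero before $t_0$. Denote by $x^\rho$ the state for $u^*+\rho v$, $0<\rho\le1$. The variational equation is
\begin{equation}\label{variational}
d\hat x=(b_X\M\hat x+b_V\N v)dt+(\sigma_X\M\hat x+\sigma_V\N v)dW,\qquad\hat x=0\ \text{ on }[-\delta,t_0].
\end{equation}

\begin{mythm}\label{expansion}
Let \textbf{(H2.1)}--\textbf{(H2.2)} hold, let $1\le a<\infty$, and suppose that $\theta<\Gamma(1/a)$. Put $x_\rho:=(x^\rho-x^*)/\rho$. Then, as $\rho\to0$,
\[
\|x_\rho-\hat x\|_{S^a}+\|\M(x_\rho-\hat x)\|_{M^a}+\|\M(x_\rho-\hat x)(T)\|_a\to0.
\]
\end{mythm}
\begin{proof}
Let $b_X^\rho,b_V^\rho,\sigma_X^\rho,\sigma_V^\rho$ be the averages of the derivatives over the segment from $(\M x^*,\N u^*)$ to $(\M x^\rho,\N u^*+\rho\N v)$. Then $x_\rho$ solves \eqref{variational} with these coefficients. Choose $a_1>a$ and $r>0$ with $\theta<\Gamma(1/a_1)-\Gamma(r)$. By Lemma \ref{memory} and Theorem \ref{loss}, $x_\rho$ and $\hat x$ are bounded in $S^{a_1}$ and $\M x_\rho$ is bounded in $M^{a_1}$, uniformly in $\rho$. In particular, the averaged derivatives converge to $b_X,b_V,\sigma_X,\sigma_V$ in $dt\times d\PP$-measure.

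Replace $\M$ by $\M^k$ in the two linear equations, keeping their coefficients, and call the solutions $x_\rho^k$ and $\hat x^k$. Their difference solves the truncated equation \eqref{linear} with $(\mathbb A,\mathbb C)=(b_X^\rho,\sigma_X^\rho)$,
\[
f=(b_X^\rho-b_X)\M^k\hat x^k+(b_V^\rho-b_V)\N v,
\]
and the analogous $g$. These data tend to zero in $M^2$ by dominated convergence, so $x_\rho^k\to\hat x^k$ in $S^2$ by Lemma \ref{rate}. Since $\PP(K>k)\to0$, Proposition \ref{wellposed} gives $\sup_t|x_\rho-\hat x|\to0$ in probability. By uniform integrability, $x_\rho\to\hat x$ in $S^{a_2}$ for $a<a_2<a_1$. Lemma \ref{memory} completes the proof.
\end{proof}

\section{Stochastic optimal control problem with random kernels}

Let $F=(F^1,\dots,F^4)$ be $\R^{4n}$-valued, $\F_s$-measurable and in $L^a$ for some $a>1$. For $t\le r\le s$, put
\begin{align*}
\mathcal R_{s,r}F&:=\phi_1(s,r)^\top F^3+\psi_1(s,r)^\top\nabla_rF^4,\\
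\mathcal P_{s,t}F&:=F^1+\I_{\{s-t>\delta\}}F^2+\int_t^s\mathcal R_{s,r}F\,dr,\\
\mathcal Q_{s,t}F&:=\nabla_tF^1+\I_{\{s-t>\delta\}}\nabla_tF^2+\int_t^s\nabla_t(\mathcal R_{s,r}F)dr.
\end{align*}
The adjoint equation is
\begin{equation}\label{adjoint}
\left\{\begin{aligned}
Y(t)&=l_X(t)^\top+b_X(t)^\top p(t)+\sigma_X(t)^\top q(t),\\
p(t)&=\E^{\F_t}[\Pi(t)],\qquad\Pi(t):=\mathcal P_{T,t}h_X^\top+\int_t^T\mathcal P_{s,t}Y(s)ds,\\
q(t)&=\mathcal Q_{T,t}h_X^\top+\int_t^T\mathcal Q_{s,t}Y(s)ds.
\end{aligned}\right.
\end{equation}
A \emph{solution on $[t_0,T]$} is a pair $(p,q)$ that belongs to $M^a$ on $[t_0,T]$ for some $a>1$ and satisfies \eqref{adjoint} a.e. there.

All terms are well defined. Indeed, for $1<a_1<a\le2$, H\"older's inequality and Proposition \ref{tools}(i) give
\begin{equation}\label{integrable}
\int_0^s\|\mathcal R_{s,r}F\|_{a_1}dr\le C\|F\|_a,\qquad\int_{t_0}^T\|Y(s)\|_ads\le C\|Y\|_{M^a}.
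\end{equation}
By Minkowski's and Doob's inequalities, the last two lines of \eqref{adjoint} therefore map $Y\in M^a$ to a pair in $M^{a_1}$.

Regarding $\Pi$ and $q$ as the above functionals of $Y$, we also consider the BSVIE
\begin{equation}\label{BSVIE}
\left\{\begin{aligned}
Y(t)&=l_X(t)^\top+b_X(t)^\top\Pi(t)+\sigma_X(t)^\top q(t)-\int_t^TZ(t,s)dW(s),\\
Y(t)&=\E Y(t)+\int_0^tZ(t,s)dW(s),\qquad t\in[0,T].
\end{aligned}\right.
\end{equation}
A \emph{square-integrable adapted M-solution} has $Y\in M^2$, $Z(t,\cdot)$ adapted, and $\E\iint|Z|^2dsdt<\infty$. The second line says that $Z(s,t)=\nabla_tY(s)$ for $t\le s$. With this substitution and $\zeta=\nabla h_X^\top$, equation \eqref{BSVIE} is exactly \cite[(4.1)]{LS26} when $\phi_1$ is deterministic, and $(p,q)$ is then the pair \cite[(5.1)]{LS26}.

\begin{Remark}\label{randomphi}
In \cite{LS26}, the term $\nabla_t(\phi_1^\top F^3)$ appears as $\phi_1^\top\nabla_tF^3$. For random $\phi_1$, the order used here is needed. Take $T\le1$, $U=[-1,1]$, $\xi=0$, $b=0$, $\sigma=u$, $h=z$, $\phi_1(t,s)=\sin W(s)$, and $l=-u^2/2$ on $U$. Then \eqref{adjoint} gives $q(t)=\cos W(t)\int_t^Te^{-(r-t)/2}dr$, and \eqref{duality} gives $J(u)=\E\int_0^T(qu-u^2/2)dt$. The optimal control is therefore $q$. The other order gives $q=0$, for which the maximum condition would force $u^*=0$.
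\end{Remark}

\subsection{Solvability of the adjoint equation}

Define $\Lambda(x):=\E\big[\int_{t_0}^Tl_X\M x\,dt+h_X\M x(T)\big]$.

\begin{mylem}\label{weak}
A pair $(p,q)\in M^a$ solves \eqref{adjoint} on $[t_0,T]$ if and only if
\begin{equation}\label{weakform}
\E\int_{t_0}^T\big[\langle p,\alpha-b_X\M x\rangle+\langle q,\beta-\sigma_X\M x\rangle\big]dt=\Lambda(x),\qquad x:=\int_0^\cdot\alpha\,dt+\int_0^\cdot\beta\,dW,
\end{equation}
for all bounded progressively measurable $\alpha,\beta$ vanishing before $t_0$. In that case, \eqref{weakform} extends to $\alpha,\beta\in M^{a_1}$ for any $a_1>a'$.
\end{mylem}
\begin{proof}
Apply \eqref{duality} first to the noisy memory of $x$ and then to $x$ itself. This gives
\begin{align*}
\E\langle F,\M x(s)\rangle&=\E\Big[\langle F^1,x(s)\rangle+\langle F^2,x(s-\delta)\rangle+\int_0^s\langle\mathcal R_{s,r}F,x(r)\rangle dr\Big]\\
&=\E\int_0^s\big[\langle\mathcal P_{s,t}F,\alpha(t)\rangle+\langle\mathcal Q_{s,t}F,\beta(t)\rangle\big]dt.
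\end{align*}
Fubini's theorem applies here and below by \eqref{integrable}. Define $Y$ by the first line of \eqref{adjoint}, and let $(\tilde p,\tilde q)$ be the right sides of the other two lines. Take $F=Y(s)$, integrate in $s$, and add the identity for $F=h_X^\top$ and $s=T$. We get
\[
\Lambda(x)+\E\int_{t_0}^T\big[\langle p,b_X\M x\rangle+\langle q,\sigma_X\M x\rangle\big]dt=\E\int_{t_0}^T\big[\langle\tilde p,\alpha\rangle+\langle\tilde q,\beta\rangle\big]dt.
\]
Hence \eqref{weakform} is equivalent to $(p,q)=(\tilde p,\tilde q)$. The extension follows from Lemma \ref{memory} and the density of bounded processes.
\end{proof}

\begin{mythm}\label{solvable}
Let \textbf{(H2.1)}--\textbf{(H2.2)} hold.

(i) For every value of $\theta$, \eqref{adjoint} has at most one solution on $[t_0,T]$.

(ii) If $1<a<\infty$ and $\theta<\Gamma(1)-\Gamma(1-1/a)$, then \eqref{adjoint} has a solution in $M^a$ on $[t_0,T]$. In particular, it has a solution if $\theta<\log4$.

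(iii) If $LT<c$, then \eqref{BSVIE} has a unique square-integrable adapted M-solution.
\end{mythm}
\begin{proof}
We use \eqref{linear} with $(\mathbb A,\mathbb C)=(b_X,\sigma_X)$.

(i) The difference $(p,q)\in M^a$ of two solutions satisfies \eqref{weakform} with zero right side. Choose $a_1>a'$ and $\tau>0$ with $L\tau/c<\Gamma(1/a_1)-\Gamma(1/(2a_1))$. Suppose that $(p,q)=0$ a.e. on $[t_2,T]$, which is true for $t_2=T$, and put $t_1:=\max\{t_0,t_2-\tau\}$. For bounded $f,g$, let $x$ solve \eqref{linear} on $[t_1,t_2]$. By Theorem \ref{loss},
\[
\alpha:=(b_X\M x+f)\I_{[t_1,t_2]},\qquad\beta:=(\sigma_X\M x+g)\I_{[t_1,t_2]}
\]
belong to $M^{a_1}$. Using them in \eqref{weakform} gives $\E\int_{t_1}^{t_2}[\langle p,f\rangle+\langle q,g\rangle]dt=0$. So $(p,q)=0$ on $[t_1,T]$, and finitely many such steps reach $t_0$.

(ii) Let $x^{f,g}$ solve \eqref{linear} on $[t_0,T]$. By Theorem \ref{loss} with $r=1/a'$ and $r'=1$, the linear functional $(f,g)\mapsto\Lambda(x^{f,g})$ is bounded on $M^{a'}$. Hence there is $(p,q)\in M^a$ with
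\begin{equation}\label{riesz}
\Lambda(x^{f,g})=\E\int_{t_0}^T\big[\langle p,f\rangle+\langle q,g\rangle\big]dt,\qquad f,g\in M^{a'}.
\end{equation}
The process $x$ in \eqref{weakform} equals $x^{f,g}$ with $f=\alpha-b_X\M x$ and $g=\beta-\sigma_X\M x$. These data lie in $M^{a'}$ by Lemma \ref{memory}. Thus \eqref{riesz} implies \eqref{weakform}. For the last assertion, take $a$ close to $1$.

(iii) Taking $\E^{\F_t}$ in \eqref{BSVIE} and using \eqref{integrable}, we see that an M-solution yields a solution of \eqref{adjoint}. So $Y$ is unique by (i), and $Y$ determines $Z$.

For existence, choose $a>2$ with $LT/c<2/a=\Gamma(1)-\Gamma(1-1/a)$. Part (ii) gives $Y\in M^a$. Set $Z(t,s):=\nabla_sY(t)$ for $s\le t$, and $Z(t,s):=b_X(t)^\top\nabla_s\Pi(t)$ for $s>t$. Then \eqref{BSVIE} holds, and it remains to check that $\E\int_0^T|\Pi(t)|^2dt<\infty$. We have
\[
|\Pi(t)|^2\le C(1+K)^2\Big[1+\int_0^T|\nabla_rh_X|^2dr+\int_0^T|Y(s)|^2ds+\int_0^T\!\!\int_0^T|\nabla_rY(s)|^2dsdr\Big].
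\]
The bracket lies in $L^{a/2}$, by Proposition \ref{tools}(i) applied to $h_X$ and to the $L^2(0,T;\R^{4n})$-valued random variable $Y(\cdot)$. Since $a>2$ and $K$ has all moments, the right side is integrable.
\end{proof}

\subsection{Stochastic maximum principle}

Put
\[
T_*:=\max\Big\{0,\ T-\frac cL\log4\Big\}.
\]
By Theorem \ref{solvable}, the solutions on $[t_0,T]$, $t_0>T_*$, exist and are consistent. They define $(p,q)$ on $(T_*,T]$. Let $\mathcal H:=l+\langle b,p\rangle+\langle\sigma,q\rangle$, and denote its gradients along $(x^*,u^*,p,q)$ by $\mathcal H_u^*(t)$ and so on. Set
\begin{align*}
\mathcal G(t):={}&\mathcal H_u^*(t)+\E^{\F_t}\Big[\mathcal H_\mu^*(t+\delta)\I_{\{t<T-\delta\}}+\int_t^T\phi_2(s,t)^\top\mathcal H_\nu^*(s)ds\Big]\\
&+\int_t^T\psi_2(s,t)^\top\nabla_t\mathcal H_\lambda^*(s)ds.
\end{align*}
The maximum condition of \cite[Theorem 4.1]{LS26} reads
\begin{equation}\label{maximum}
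\langle\mathcal G(t),u-u^*(t)\rangle\le0,\qquad\forall u\in U.
\end{equation}

\begin{mythm}\label{SMP}(Stochastic maximum principle)
Let \textbf{(H2.1)}--\textbf{(H2.2)} hold, and let $u^*$ be optimal for \textbf{Problem (P)}. Then \eqref{maximum} holds for a.e. $t\in(T_*,T]$, $\PP$-a.s. In particular, it holds a.e. on $[0,T]$ if $LT\le c\log4$.
\end{mythm}
\begin{proof}
Fix $t_0\in(T_*,T)$, so that $\theta<\Gamma(1)$. Let $v$ be as in \eqref{variational}, with $u^*+v$ taking values in $U$. Since $l,h$ are Lipschitz, Theorem \ref{expansion} with $a=1$ and the bounds in its proof show that $u^*+\rho v\in\mathcal U_{ad}$. The derivatives of $l,h$ are bounded and continuous, so the same theorem gives
\[
0\ge\lim_{\rho\to0}\frac{J(u^*+\rho v)-J(u^*)}\rho=\Lambda(\hat x)+\E\int_{t_0}^Tl_V\N v\,dt.
\]
By \eqref{riesz}, the right side equals $\E\int_{t_0}^T\langle\mathcal H_V^*,\N v\rangle dt$. By \eqref{duality} and Fubini's theorem, this is $\E\int_{t_0}^T\langle\mathcal G,v\rangle dt$.

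For $u\in U$ and $N\ge1$, take $v=(u-u^*)\I_D$, where
\[
D:=\{(t,\omega):t\ge t_0,\ |u^*(t)|\le N,\ \langle\mathcal G(t),u-u^*(t)\rangle>0\}.
\]
It follows that $D$ is a null set. Let $N\to\infty$ and $t_0\downarrow T_*$, and let $u$ run over a countable dense subset of $U$.
\end{proof}

\begin{Remark}
If $K$ has all exponential moments, $c$ can be taken arbitrarily large, and Theorems \ref{expansion}, \ref{solvable} and \ref{SMP} apply on every horizon. This covers bounded kernels, as well as kernels such as $\psi_1(t,s)=W(s)$. If $\sigma$ does not depend on $\kappa$, one exponential moment suffices, because $L$ can be taken arbitrarily small.
\end{Remark}

\section{Construction of extremal kernels}

Consider the scalar equation
\begin{equation}\label{Phi}
d\Phi(t)=\Psi(t)dW(t),\qquad\Psi(t)=\int_0^t\psi(t,s)\Phi(s)dW(s),\qquad\Phi(0)=1.
\end{equation}
For a constant $k>0$, It\^o's formula gives two explicit solutions:
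\begin{align}
\psi\equiv k:&\quad\Phi=e^{-kt/2}\cosh(\sqrt kW),&&\Psi=\sqrt k\,e^{-kt/2}\sinh(\sqrt kW),\label{stretch}\\
\psi\equiv-k:&\quad\Phi=e^{kt/2}\cos(\sqrt kW),&&\Psi=-\sqrt k\,e^{kt/2}\sin(\sqrt kW).\label{rotate}
\end{align}
The first is a stretching, which grows quickly on a rare event. The second is a rotation, which grows more slowly but on typical paths. We apply several stretchings and then rotations. Each successful stretching makes the event rarer, so the condition $\E e^K<\infty$ permits a larger kernel in the next stage.

Below, $O(\sqrt N)$ denotes a quantity bounded in modulus by $C\sqrt N$, with $C$ deterministic and independent of $N$.

\begin{mypro}\label{kernel}
Let $0\le r_0<\bar r$, $T'\ge0$ and $T-T'>\Gamma(\bar r)-\Gamma(r_0)$. There exist times $T'<T''<s_0<T$, a number $w\ge1$, a kernel $\psi$ vanishing for $s\le s_0$, and events $G_N\subset A_N$, $N\ge1$, with the following properties.

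(i) The kernel and the events depend only on the increments of $W$ after $T'$. The $A_N$ are disjoint, belong to $\F_{T''}$, and have probabilities $N^{-2}e^{-N}$.

(ii) The kernel satisfies \textbf{(H2.2)} with $c=1$ and $K=\sup_{t,s}|\psi(t,s)|$. Moreover, $K\le wN$ on $A_N$.

(iii) $\PP(G_N)=e^{-wN+O(\sqrt N)}$, and on $G_N$ the solution of \eqref{Phi} satisfies
\[
\Phi(T)=e^{(\bar rw-r_0)N+O(\sqrt N)},\qquad\sup_{t\le T}|\Psi(t)|\le e^{(\bar rw-r_0)N+O(\sqrt N)}.
\]
\end{mypro}
\begin{proof}
\emph{Step 1: the stages.} Choose a partition $r_0<r_1<\dots<r_I=\bar r$ so fine that the positive numbers
\[
\tau_j:=\Gamma'(r_j)(r_j-r_{j-1}),\qquad1\le j\le I,
\]
have sum less than $T-T'$. Put $s_0:=T-\sum_j\tau_j$ and $s_j:=s_{j-1}+\tau_j$, and fix $T''\in(T',s_0)$. We call stage $j$ a stretching if $r_j\le\frac12$, and a rotation otherwise. Let $w_0:=1$ and
\[
w_j:=w_{j-1}\Big(1+\frac{\tau_j}{2r_j^2}\Big)\ \text{ for a stretching},\qquad w_j:=w_{j-1}\ \text{ for a rotation}.
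\]
Set $w:=w_I$. By \eqref{Gamma}, $r_j-r_{j-1}$ equals $\tau_j(1-r_j)/(2r_j)$ for a stretching and $\tau_j/2$ for a rotation. Therefore
\begin{equation}\label{gain}
\Delta_j:=r_jw_j-r_{j-1}w_{j-1}=\begin{cases}w_{j-1}\tau_j\big(\frac1{r_j}-\frac12\big)&\text{for a stretching},\\ \frac12w_{j-1}\tau_j&\text{for a rotation}.\end{cases}
\end{equation}
These numbers are positive, and their sum is $\bar rw-r_0$.

\emph{Step 2: the events.} Since $\sum_NN^{-2}e^{-N}<1$, we can choose events $A_N$ as in (i), determined by $W(T'')-W(T')$. Write $W_j(s):=W(s_{j-1}+s)-W(s_{j-1})$ and $k=k_{N,j}:=w_{j-1}N$. For a rotation, let
\[
E_{N,j}:=\{|\sqrt kW_j(\tau_j)|\le1\}.
\]
For a stretching, put $\eta:=\sqrt k/r_j$ and let
\[
E_{N,j}:=\Big\{\sup_{s\le\tau_j}|W_j(s)-\eta s|\le1,\ W_j(\tau_j)\ge\eta\tau_j\Big\}.
\]
In the first case, $\PP(E_{N,j})\ge C^{-1}N^{-1/2}$. In the second, the Cameron--Martin formula gives
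\[
\PP(E_{N,j})=e^{-\eta^2\tau_j/2}\,\E\Big[e^{-\eta W(\tau_j)};\ \sup_{s\le\tau_j}|W(s)|\le1,\ W(\tau_j)\ge0\Big].
\]
Here $\eta^2\tau_j/2=(w_j-w_{j-1})N$, and the expectation lies between $C^{-1}e^{-\eta}$ and $1$. So in both cases
\[
e^{-(w_j-w_{j-1})N-C\sqrt N}\le\PP(E_{N,j})\le e^{-(w_j-w_{j-1})N}.
\]
Let $A_{N,0}:=A_N$, $A_{N,j}:=A_{N,j-1}\cap E_{N,j}\in\F_{s_j}$, and $G_N:=A_{N,I}$. By independence,
\begin{equation}\label{prob}
\PP(A_{N,j})\le N^{-2}e^{-w_jN},\qquad\PP(G_N)=e^{-wN+O(\sqrt N)}.
\end{equation}

\emph{Step 3: the kernel.} With $\epsilon_j=1$ for a stretching and $\epsilon_j=-1$ for a rotation, define
\[
\psi(t,s):=\sum_{N\ge1}\sum_{j=1}^I\epsilon_jk_{N,j}\,\I_{A_{N,j-1}}\,\I_{\{s_{j-1}<s\le t\le s_j\}}.
\]
At most one term is nonzero at each $(t,s,\omega)$. The kernel has the required measurability because $A_{N,j-1}\in\F_{s_{j-1}}$. By \eqref{prob},
\[
\E e^K\le1+\sum_{N,j}e^{w_{j-1}N}\PP(A_{N,j-1})\le1+I\sum_NN^{-2}<\infty.
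\]
This proves (i) and (ii).

\emph{Step 4: the solution.} We have $\Phi=1$ and $\Psi=0$ on $[0,s_0]$, and the memory restarts from zero in each stage. On $A_{N,j-1}$, the pair $(\Phi,\Psi)(s_{j-1}+s)$, $0<s\le\tau_j$, is therefore $\Phi(s_{j-1})$ times the pair \eqref{stretch} or \eqref{rotate}, driven by $W_j$.

For a stretching, $\sqrt kW_j(s)=ks/r_j+O(\sqrt N)$ on $E_{N,j}$. Hence, uniformly in $s\le\tau_j$,
\[
e^{-ks/2}\cosh(\sqrt kW_j(s))=\exp\Big\{\Big(\frac1{r_j}-\frac12\Big)ks+O(\sqrt N)\Big\}.
\]
For a rotation, $\cos(\sqrt kW_j(\tau_j))\in[\cos1,1]$ on $E_{N,j}$. In both cases, \eqref{gain} shows that on $A_{N,j}$,
\[
\Phi(s_j)=\Phi(s_{j-1})e^{\Delta_jN+O(\sqrt N)},\qquad\sup_{s_{j-1}<t\le s_j}|\Psi(t)|\le\Phi(s_{j-1})e^{\Delta_jN+O(\sqrt N)}.
\]
Multiplying over the stages and using $\Delta_j>0$, we obtain (iii).
\end{proof}

\begin{Remark}
Step 1 in the proof of Theorem \ref{loss} alone gives the maximum principle for $LT/c<1$. With a single stage, the construction above gives a counterexample only for $LT/c>2$. The two bounds meet at $\log4$ as both partitions are refined.
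\end{Remark}

\section{Applications to the sharpness of the horizons}

Fix a smooth bounded function $\chi:\R\to\R$ with $0\le\chi'\le1$ and $\chi(s)=s$ on $[-1,1]$. All examples below have
\begin{equation}\label{common}
n=m=1,\quad\xi=\varsigma=0,\quad\phi_1=\phi_2=\psi_2=0,\quad\psi_1=\psi,\quad\sigma=\chi(\kappa),
\end{equation}
where $\psi$ comes from Proposition \ref{kernel}. They satisfy \textbf{(H2.1)}--\textbf{(H2.2)} with $L=c=1$.

The general case follows by scaling. Let $\ell:=L/c$, and mark with tildes an example on $[0,\ell T]$ driven by $\tilde W(s)=\sqrt\ell\,W(s/\ell)$. Put $(x,u)(t):=(\tilde x,\tilde u)(\ell t)$ and $\psi_1(t,s):=\tilde\psi(\ell t,\ell s)/c$. Then $b$ and $l$ are multiplied by $\ell$, and $\sigma=\sqrt\ell\,\chi(c\sqrt\ell\,\kappa)$. Thus $|\sigma_\kappa|\le L$ and $\E e^{cK}<\infty$. By \eqref{weakform}, the adjoint solutions correspond through $(p,q)(t)=(\tilde p,\sqrt\ell\,\tilde q)(\ell t)$. We therefore take $L=c=1$ in the proofs.

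\subsection{Failure of the maximum principle}

\begin{mythm}\label{failSMP}
Let $LT>c\log4$ and $0<T'<T_*$. There is a scalar problem satisfying \textbf{(H2.1)}--\textbf{(H2.2)}, with $b,\sigma,l,h$ deterministic, bounded and smooth in $(X,V)$, such that:

(i) $u^*=0$ is the unique optimal control, and it lies in the interior of $U$;

(ii) the adjoint equations \eqref{adjoint} and \eqref{BSVIE} have unique solutions on $[0,T]$, namely zero;

(iii) the maximum condition \eqref{maximum} fails at every $(t,\omega)\in[0,T']\times\Omega$.
\end{mythm}
\begin{proof}
Since $T-T'>\Gamma(1)$, Proposition \ref{kernel} applies with $r_0=0$ and some $\bar r>1$. Choose $\gamma$ with $\bar rw<\gamma<(2\bar r-1)w$. By Proposition \ref{kernel}(iii), there is $N_0$ such that for all $N\ge N_0$,
\begin{gather}
e^{-\gamma N}\Big(\Phi(T)+\sup_t|\Psi(t)|\Big)\le1\quad\text{on }G_N,\label{small}\\
e^{-\gamma(N+1)}\E\big[\Phi(T)^2\I_{G_N}\big]\ge1.\label{large}
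\end{gather}
Let $U:=[-u_0,u_0]$ with $u_0:=\min\{1,e^{-\gamma N_0}/T'\}$. Complete \eqref{common} by
\[
b=\I_{[0,T']}(t)\chi(u),\qquad l=\I_{[0,T']}(t)\chi(u)-\chi(u)^2,\qquad h=-\chi(x)^2.
\]

Let $u\in\mathcal U_{ad}$ and $\zeta:=\int_0^{T'}u(t)dt$. The state equals $\zeta$ on $[T',s_0]$. After $s_0$, the process $\zeta\Phi$ solves the state equation until $|\zeta\Psi|$ first exceeds $1$. By Proposition \ref{wellposed}, it coincides with the state up to that time.

The events $D_N:=\{e^{-\gamma(N+1)}<|\zeta|\le e^{-\gamma N}\}$, $N\ge N_0$, partition $\{\zeta\ne0\}$. By \eqref{small}, $\chi(x(T))=\zeta\Phi(T)$ on $D_N\cap G_N$. The variable $\zeta$ is $\F_{T'}$-measurable, so it is independent of $(\Phi(T),\I_{G_N})$. Using \eqref{large}, we find
\[
\E\chi(x(T))^2\ge\sum_{N\ge N_0}\E\big[\zeta^2\I_{D_N}\big]\,\E\big[\Phi(T)^2\I_{G_N}\big]\ge\sum_{N\ge N_0}\E\big[|\zeta|\I_{D_N}\big]=\E|\zeta|.
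\]
Consequently
\[
J(u)=\E\zeta-\E\chi(x(T))^2-\E\int_0^Tu(t)^2dt\le-\E\int_0^Tu(t)^2dt.
\]
Since $J(0)=0$, this proves (i).

The optimal state is $x^*=0$, so $l_X=0$ and $h_X=0$ along it. Hence zero solves \eqref{adjoint} and \eqref{BSVIE}. Uniqueness follows from Theorem \ref{solvable}(i), as in the proof of Theorem \ref{solvable}(iii). This gives (ii).

Finally, $\mathcal G(t)=l_u(t)=1$ on $[0,T']$. So \eqref{maximum} fails there for $u=u_0$.
\end{proof}

\begin{Remark}
The coefficients above vanish at the origin, and $K$ has moments of all orders. The example therefore satisfies every part of (H3.1) in \cite{LS26}, as well as the solvability assumption of \cite[Remark 4.1]{LS26}. Taking $c$ small, we obtain such an example for any $L$ and $T$. Hence neither polynomial moments of $K$ nor a condition $\E\exp(K^\alpha)<\infty$ with $0<\alpha<1$ implies the maximum principle, on any horizon.
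\end{Remark}

\subsection{Failure of the expansion and of the adjoint equation}

\begin{mythm}\label{failother}
In each of the following cases there is a scalar problem with the stated property. It satisfies \textbf{(H2.1)}--\textbf{(H2.2)}, has bounded coefficients, and has the unique optimal control $u^*=0$.

(i) If $1\le a<\infty$ and $LT/c>\Gamma(1/a)$, then $\E|x_\rho(T)-\hat x(T)|^a=\infty$ for all $\rho\in(0,1]$, in the admissible direction $v=1$.

(ii) If $1<a<\infty$ and $LT/c>\Gamma(1)-\Gamma(1-1/a)$, then \eqref{adjoint} has no solution in $M^a$ on $[0,T]$.

(iii) If $LT>c$, then \eqref{BSVIE} has no square-integrable adapted M-solution.

(iv) If $LT>c\log4$, then \eqref{adjoint} has no solution on $[0,T]$ in any $M^a$, $a>1$.
\end{mythm}
\begin{proof}
We use \eqref{common} with $U=[-1,1]$ and $l=-\chi(u)^2$.

(i) Apply Proposition \ref{kernel} with $r_0=0$, some $\bar r>1/a$ and a small $T'>0$. Take $b=\I_{[0,T']}(t)\chi(u)$ and $h=0$. Then $u^*=0$ is the unique optimal control, and $\hat x(T)=T'\Phi(T)$. For every $N$,
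\[
\E|\Phi(T)|^a\ge e^{(a\bar r-1)wN-C\sqrt N},
\]
so $\hat x(T)\notin L^a$. On the other hand, $x_\rho(T)\in L^a$ because $b$ and $\sigma$ are bounded.

(ii)--(iv) Let $r_0$ be $1-1/a$, $\frac12$ and $0$ in the three cases, respectively. Apply Proposition \ref{kernel} with $T'=0$ and some $\bar r>1$. Take
\[
b=\I_{[T'',s_0]}(t)\chi(x),\qquad h=\operatorname{sgn}(\Phi(T))\chi(x).
\]
The state vanishes for every control, so $u^*=0$ is the unique optimal control. Suppose that $(p,q)$ is a solution of \eqref{adjoint} on $[0,T]$.

Let $f:=\I_{A_N}\I_{[T'',s_0]}$, and let $x$ solve \eqref{linear} on $[0,T]$ with coefficients $(b_X,\sigma_X)$ and data $(f,0)$. Then $x=d_0\I_{A_N}\Phi$ on $[s_0,T]$, where $d_0:=e^{s_0-T''}-1>0$. The drift of $x$ is bounded. Its diffusion coefficient $d_0\I_{A_N}\Psi$ lies in every $M^{a_1}$, since the kernel is bounded on $A_N\in\F_{s_0}$. Hence Lemma \ref{weak} applies to $x$ and gives
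\begin{equation}\label{lower}
\E\Big[\I_{A_N}\int_{T''}^{s_0}p(t)dt\Big]=d_0\E\big[\I_{A_N}|\Phi(T)|\big]\ge d_0e^{((\bar r-1)w-r_0)N-C\sqrt N}.
\end{equation}
If $p\in M^a$ on $[T'',s_0]$ with $1-1/a\ge r_0$, then H\"older's inequality bounds the left side by $C\PP(A_N)^{1-1/a}\le Ce^{-r_0N}$. Since $\bar r>1$, this contradicts \eqref{lower} for large $N$. This proves (ii) and (iv).

In case (iii), a square-integrable M-solution would yield a solution of \eqref{adjoint}. Its first line gives $p=Y^1\in M^2$ on $[T'',s_0]$, and the same contradiction follows.
\end{proof}

\section{Concluding remarks}

For convex control domains and coefficients with bounded continuous derivatives, we have found the exact exponential moment of the kernels that the maximum principle with extended noisy memory requires. The condition is
\[
\E\exp\Big(\frac{LT}{\log4}K\Big)<\infty,
\]
and $1/\log4$ cannot be replaced by a smaller constant. The adjoint BSVIE is uniquely solvable in the square-integrable class when $LT<c$, and need not be solvable when $LT>c$. In the range $c<LT\le c\log4$, the maximum principle thus remains true although the adjoint equation may have no square-integrable solution.

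We have not decided the cases of equality in Theorem \ref{expansion} and Theorem \ref{solvable}(ii)--(iii). It would also be interesting to find the critical tail of $K$ when the noisy memory enters only the drift, and the critical horizon for nonconvex control domains.

\end{document}
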